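\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\tf}{\tilde{f}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Flow matching with a single network attains the exact minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching (FM) generates samples by integrating a vector field fitted by least squares. For densities of smoothness $s$ on a $d$-dimensional cube, the best known Wasserstein bounds for FM miss the minimax rate by logarithmic factors, and they require a separate neural network on each of many time intervals. This paper shows that one ReLU network, trained with a time-weighted FM loss, attains the rate $n^{-(s+1)/(2s+d)}$ in the 2-Wasserstein distance for $d\ge3$, up to a constant factor. The exact rates for $d=1,2$ are attained as well. The result holds for every $s>0$, for Besov classes that contain discontinuous densities, and for every decay rate of the variance parameter. It needs no early stopping, no extra smoothness at the boundary, and no time-integrable one-sided Lipschitz constraint on the network.
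\end{abstract}

\section{Introduction}

Flow matching (FM) \cite{Lipman,Albergo,Liu} transports a normal distribution to a data distribution along an ordinary differential equation (ODE), whose vector field is learned by regression with a neural network. A basic statistical question is whether this procedure uses $n$ data points as efficiently as the best possible estimator.

For densities of smoothness $s$ that are bounded away from zero on a cube of dimension $d\ge3$, the minimax rate in the Wasserstein distance $W_2$ is $n^{-(s+1)/(2s+d)}$ \cite{NWB}. Fukumizu et al.\ \cite{Fukumizu} stated the bound $n^{-(s+(2\kappa)^{-1}-\delta)/(2s+d)}$ for FM, where $\delta>0$ is arbitrary and the noise level decays like $t^\kappa$, $\kappa\ge1/2$. Recently, Gao and Jiao \cite{GaoJiao} obtained $(n^{-1}\log^{d+7}n)^{(s+1)/(2s+d)}$ for the affine path and H\"older densities with $s\ge1$. Both results train a different network on each dyadic time interval, and \cite[Sec.~4.5]{Fukumizu} asks how this division can be avoided.

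This paper removes both the time division and the remaining gap in the rate. The contributions are the following.
\begin{itemize}
\item We prove that a minimizer of a time-weighted FM loss over single ReLU networks attains the minimax rate in $W_2$, with no logarithmic factor, in every dimension (Theorem \ref{thm:main}).
\item The result covers all $s>0$ and discontinuous Besov densities. The rate does not depend on the mean and variance parameters of the path.
\item We prove a stability bound for learned fields whose Lipschitz constant is of order $1/t$ (Theorem \ref{thm:stab}). Gr\"onwall's inequality loses a power of $n$ for such fields, whereas our bound loses a constant.
\end{itemize}

\section{Flow matching}

Time runs from $t=1$ (normal distribution) to $t=0$ (data). We write $|\cdot|$ for the Euclidean norm, $I^d=[-1,1]^d$, and $\Pi$ for the projection of $\R^d$ onto $I^d$. A distribution is identified with its density.

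\subsection{Review of flow matching}

Let $y^1,\dots,y^n$ be an i.i.d.\ sample from a density $f$ on $I^d$, with empirical distribution $\mu_n$. For independent $y\sim f$ and $z\sim N_d(0,I_d)$, consider the path $x_t=m_ty+\sigma_tz$. The field $\E[m_t'y+\sigma_t'z\mid x_t=x]$ satisfies the continuity equation for the law of $x_t$, so its flow carries $N_d(0,I_d)$ to $f$. FM estimates this field by minimizing
\begin{equation}\label{eq:FM}
\frac1n\sum_{i=1}^n\int_0^1w(t)\,\E_z\bigl|v_t(m_ty^i+\sigma_tz)-(m_t'y^i+\sigma_t'z)\bigr|^2dt
\end{equation}
over a class of fields $v$. Here $w>0$ is a weight on time.

\subsection{Path construction}\label{sec:path}

We allow all nonnegative $m,\sigma\in C[0,1]\cap C^1(0,1)$ with $(m_0,\sigma_0)=(1,0)$ and $(m_1,\sigma_1)=(0,1)$ such that $\varsigma_t:=m_t+\sigma_t$ is positive and $\tau_t:=\sigma_t/\varsigma_t$ has a positive derivative on $(0,1)$. This includes the affine path $(m_t,\sigma_t)=(1-t,t)$, diffusion paths with $m_t^2+\sigma_t^2=1$, and $(1-t^{\tilde\kappa},t^\kappa)$ for all $\kappa,\tilde\kappa>0$.

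As is common \cite{Karras}, the network $D$ predicts the data point $y$. It defines the field
\[
v_t(x)=\sigma_t'\frac{x-m_tD}{\sigma_t}+m_t'D,\qquad D=D(x/\varsigma_t,\tau_t).
\]
Given a function $\omega>0$, we use the weight $w(t)=\omega(\tau_t)/(\varsigma_t^2\tau_t')$. Since $m_t\sigma_t'/\sigma_t-m_t'=\varsigma_t\tau_t'/\tau_t$, the change of variables $(x,t)\mapsto(x/\varsigma_t,\tau_t)$ turns the ODE and the loss \eqref{eq:FM} into
\begin{gather}
\frac{d}{dt}X_t=\frac{X_t-D(X_t,t)}{t},\qquad X_1\sim N_d(0,I_d),\label{eq:ODE}\\
\cL_n(D)=\int_0^1\omega(t)\int\ell_t(D,y)\,d\mu_n(y)\,dt,\qquad
\ell_t(D,y)=\frac{\E_z|D((1-t)y+tz,t)-y|^2}{t^2}.\label{eq:loss}
\end{gather}
These are the ODE and the loss of the affine path, and the endpoints are unchanged because $\varsigma_0=\varsigma_1=1$. This equivalence of paths is well known \cite{Kingma}. From now on we work with \eqref{eq:ODE} and \eqref{eq:loss}, and write $P^D$ for the law of $X_0$.

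\section{Convergence rate of flow matching}

Let $W_r$ be the $r$-Wasserstein distance. Let $\cP$ be the set of densities $f$ on $I^d$ with $0<c_0\le f\le C_0$ and Besov seminorm $|f|_{B^s_{p,\infty}}\le M_0$ (Appendix \ref{app:besov}). Since $B^s_{p,q}\subset B^s_{p,\infty}$, every index $q$ is covered. Put
\[
\rho_n=n^{-\frac{s+1}{2s+d}}\quad(d\ge3),\qquad \rho_n=\sqrt{(\log n)/n}\quad(d=2),\qquad\rho_n=n^{-1/2}\quad(d=1).
\]

\begin{thm}[Informal]
Let $s>0$ and $p\ge2$, or let $s>d/p$ and $p\ge1$. Take any path of Section \ref{sec:path} and the weight $\omega(t)=(1+t/h)^A$, where $h\asymp n^{-1/(2s+d)}$ and $A$ is a suitable constant. Then a minimizer $\hD$ of the FM loss over a class of single ReLU networks satisfies
\[
\sup_{f\in\cP}\E\bigl[W_2(P^{\hD},f)\bigr]=O(\rho_n).
\]
\end{thm}

No estimator improves on this by more than a constant factor.

\begin{prop}\label{prop:lower}
Suppose $c_0<2^{-d}<C_0$ and $M_0>0$. Then $\inf_{\hat P}\sup_{f\in\cP}\E[W_r(\hat P,f)]\gtrsim\rho_n$, where $\hat P$ ranges over all estimators. This holds for all $r\ge1$ if $d\ge3$, and for $r=2$ if $d\le2$.
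\end{prop}

For $d\ge3$ this is the lower bound of \cite{NWB}, whose proof uses arbitrarily small $s$-H\"older perturbations of the uniform density (see also \cite[Prop.~2.5]{GaoJiao}). Appendix \ref{app:W} includes a standard argument for $d\le2$; see \cite{Park} for $W_1$ in low dimension.

\subsection{Time weight and local moments of the data}

The role of the time division in \cite{Oko,Fukumizu,GaoJiao} is to use small networks at large $t$. A single network has about $h^{-d}$ parameters at all times, so a covering argument gives no better accuracy at large $t$ than at $t=h$.

We therefore use the complexity of the class only for $t\le h$. For $t>h$, Gaussian smoothing makes the loss depend on the data almost only through their polynomial moments on cubes of side about $h$. There is a bounded positive density $\tf$ that has exactly these moments and lies within $O(\rho_n)$ of $f$. For $t>h$, the empirical loss is then nearly the population loss of $\tf$, for all networks at once. The increasing weight forces the network to follow the field of $\tf$ closely. The density $\tf$ appears only in the proof.

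\subsection{Related works}

Oko et al.\ \cite{Oko} introduced the time division and proved almost optimal $W_1$ rates for diffusion models. Fukumizu et al.\ \cite{Fukumizu} carried this approach to FM, assuming extra smoothness near the boundary and a bounded Jacobian of the posterior mean. Their networks are $O(1/t)$-Lipschitz. It was observed in \cite{KT,SAL} that their proof does not account for the amplification of errors across time intervals. Theorem \ref{thm:stab} controls this amplification under the same type of Lipschitz constraint.

The closest result is that of Gao and Jiao \cite{GaoJiao}. They use dyadic networks with an integrable one-sided Lipschitz coefficient, and assume H\"older smoothness $s\ge1$ and $d\ge3$. We remove these restrictions and the logarithmic factor. They also treat finitely many noise draws and Runge--Kutta sampling, which we do not. St\'ephanovitch et al.\ \cite{SAL} obtain $W_1$ rates, optimal up to logarithms, for perturbations of strongly log-concave densities, again with time division and one-sided Lipschitz constraints. Kunkel and Trabs \cite{KT} compare an overparameterized network with the flow of a kernel density estimator, and obtain $W_1$ rates up to logarithms for $s\le1$. Our use of $\tf$ is a higher-order relative of their comparison. Dou et al.\ \cite{Dou} prove rates without logarithms in total variation and $W_1$, for a stochastic sampler with kernel-based scores.

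Several tools are borrowed. Maximal functions were used for the stability of flows by Crippa and De Lellis \cite{CDL}. Jacobian bounds through posterior covariances appear in \cite{Steph,GaoJiao}. Tree coding of Besov balls is due to Cohen et al.\ \cite{CDDD}. Information-optimal approximation by deep networks was developed in \cite{Yarotsky}, and was used to remove logarithms in nonparametric regression in \cite{OB}.

\section{Theoretical details}

We write $\lesssim$ for inequality up to a constant that does not depend on $n$, $f\in\cP$, $x$ or $t$. The sample size $n$ is always sufficiently large. The norm of $L^r(I^d)$ is $\|\cdot\|_r$.

\subsection{Problem setting}

Choose the integer $J$ so that $h:=2^{-J}\in[n^{-1/(2s+d)},2n^{-1/(2s+d)})$, and put
\[
N=h^{-d},\qquad\omega(t)=(1+t/h)^A.
\]
Then $N/n\asymp h^{2s}$. Let $\cD_L$ be the set of continuous maps $D:\R^d\times[0,1]\to I^d$ with
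\begin{equation}\label{eq:adm}
|D(x,t)-\Pi x|\le Lt,\qquad\Lip D(\cdot,t)\le L .
\end{equation}
The field in \eqref{eq:ODE} is then $(1+L)/t$-Lipschitz, and $X_0\in I^d$ exists (Lemma \ref{lma:traj}).

Fix any finite set of real numbers that contains $\pm1$, $1/2$ and $2$, for example a floating-point format. A \emph{network} is a finite sequence of units. Each unit computes an affine function of the inputs and of earlier units, possibly followed by ReLU. All nonzero weights and biases belong to the fixed set, and arithmetic is exact. The \emph{size} is the number of units plus the number of nonzero weights and biases. Define
\[
\cH_n=\{D\in\cD_L\mid D\text{ is computed by a network of size at most }C_SN/\log N\}.
\]
There are at most $(CS)^{CS}$ networks of size at most $S$, so
\begin{equation}\label{eq:card}
\log|\cH_n|\lesssim N.
\end{equation}
The estimator $\hD$ is any measurable choice in $\cH_n$ with $\cL_n(\hD)\le\min_{\cH_n}\cL_n+h^{2s+1}$.

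\subsection{Assumptions}

We assume $f\in\cP$ with $1\le p\le\infty$, and one of the following.
\begin{itemize}
\item[(A1)] $s>d/p$, $\ 1\le r\le2$, and $A>1$.
\item[(A2)] $p>1$, $\ s>d(1/p-1/2)_+$, $\ 1\le r\le\min\{p,2\}$, and $A\ge12C_0/c_0$.
\end{itemize}
Condition (A1) contains all H\"older classes, and for it the weight $\omega(t)\propto(t+h)^2$ is enough. Condition (A2) allows discontinuous densities.

\subsection{Generalization bound}

Let $p_t(x|y)$ be the density of $N_d((1-t)y,t^2I_d)$, and put
\[
u_t(x)=\int_{I^d}p_t(x|y)\,dy,\qquad\|\phi\|_{[t]}^2=\int|\phi|^2u_t\,dx,\qquad
F_{x,t}(y)=p_t(x|y)\Bigl(1,\frac{y-\Pi x}{t}\Bigr)\in\R^{1+d}.
\]
For a function or signed measure $g$ on $I^d$, define
\[
K_tg(x)=(K_t^0g,K_t^1g)(x)=\frac1{u_t(x)}\int F_{x,t}\,dg,\qquad
D^g(x,t)=\Pi x+t\,\frac{K_t^1g(x)}{\max\{K_t^0g(x),c_0/2\}},
\]
where $dg=g\,dy$ for a function, and $D^g(x,0)=\Pi x$. If $g\ge c_0/2$, then $D^g$ is the posterior mean of $y$ given $x_t=x$ under the prior proportional to $g$. If $g$ is moreover a bounded density, the solution $X_t$ of \eqref{eq:ODE} with $D=D^g$ has density $u_tK^0_tg\asymp u_t$, and $X_0\sim g$. We measure errors by
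\[
\cE(D,g)=\int_0^1\omega(t)\,t^{-2}\,\|D(\cdot,t)-D^g(\cdot,t)\|_{[t]}^2\,dt .
\]

The first result converts $\cE$ into a Wasserstein bound. Its hypothesis \eqref{eq:proxy} concerns two reference fields only. The learned field needs nothing beyond \eqref{eq:adm}.

\begin{thm}\label{thm:stab}
Let $1<r\le2$, $0<\gamma\le1$, $\lambda\ge0$ and $A>2\lambda+1$. Let $g_0$ be a density and $g_1$ a function on $I^d$, both with values in $[c_0/2,2C_0]$. Suppose that
\begin{equation}\label{eq:proxy}
\Lip D^{g_0}(\cdot,t)\le1+\lambda+C_1t^\gamma\quad(t>h),\qquad
\Lip D^{g_1}(\cdot,t)\le1+C_1(t/h)^\gamma\quad(t\le h).
\end{equation}
Then every $D\in\cD_L$ satisfies
\[
W_r(P^D,g_0)\lesssim\sqrt{h\,\cE(D,g_0)}+h\|g_0-g_1\|_r .
\]
\end{thm}
The proof is in Appendix \ref{app:stab}.

\subsubsection{Complexity term in generalization bound}

Fix an integer $k>\max\{s,A\}$, to be taken large in Appendix \ref{app:approx} depending only on $A,s,d$. Divide $I^d$ into $2^{jd}$ dyadic cubes of \emph{level} $j$. Let $V_j$ be the space of functions that are polynomials of degree less than $k$ on each of these cubes, and let $P_j$ be the orthogonal projection onto $V_j$. It acts on measures through its kernel. Define
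\[
\tf=f+P_J(\mu_n-f),\qquad\Omega=\bigl\{\|\tf-f\|_\infty\le h^{s/2},\ \|\tf-f\|_2\le C_2h^s\bigr\}.
\]
On $\Omega$, the function $\tf$ is a density with values in $[c_0/2,3C_0/2]$.

\begin{lma}\label{lma:tf}
For a suitable constant $C_2$, we have $\Prob(\Omega^c)\lesssim1/n$ and $\E[\mathbf 1_\Omega W_2(\tf,f)]\lesssim\rho_n$.
\end{lma}

\begin{thm}\label{thm:oracle}
There is a random variable $Z\ge0$ with $\E Z\lesssim h^{2s+1}$ such that, on $\Omega$,
\[
\cE(\hD,\tf)\lesssim\min_{D\in\cH_n}\cE(D,\tf)+Z .
\]
\end{thm}
These are proved in Appendices \ref{app:tf} and \ref{app:oracle}.

\subsubsection{Approximation error}

\begin{thm}\label{thm:approx}
Suppose $s>d(1/p-1/2)_+$, and let $L$ and $C_S$ be sufficiently large constants. Then $\min_{D\in\cH_n}\cE(D,\tf)\lesssim h^{2s+1}$ on $\Omega$.
\end{thm}
The proof is in Appendix \ref{app:approx}. It describes $\tf$ by $O(N)$ bits and stores them in a network of size $O(N/\log N)$. This saving cancels the logarithm in the number of networks.

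\subsection{Convergence rate under Wasserstein distance}

\begin{thm}[Main result]\label{thm:main}
Let $d\ge1$ and assume (A1) or (A2). Let $L$ and $C_S$ be sufficiently large constants, depending only on $d,s,p,c_0,C_0,M_0,A$. Then, for every path of Section \ref{sec:path},
\[
\sup_{f\in\cP}\E\bigl[W_r(P^{\hD},f)\bigr]\lesssim\rho_n .
\]
\end{thm}

\begin{proof}
Since $W_r$ increases with $r$, we may take $r=2$ under (A1) and $r=\min\{p,2\}$ under (A2). We work on $\Omega$ and verify \eqref{eq:proxy} for $g_0=\tf$, using Lemma \ref{lma:den}(iii).

Under (A1), $\cP$ is bounded in a H\"older space $C^\gamma$ with $0<\gamma<1$, and we take $g_1=f$. We have $|\tf(y)-\tf(y')|\le2h^{s/2}+C|y-y'|^\gamma$. Hence \eqref{eq:proxy} holds for any fixed $\lambda\in(0,(A-1)/2)$ once $n$ is large.

Under (A2), we take $g_1$ from Lemma \ref{lma:g1}. Since $\sup\tf/\inf\tf\le3C_0/c_0$, condition \eqref{eq:proxy} holds with $\gamma=1$ and $\lambda=6C_0/c_0-1$, and $A>2\lambda+1$.

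In both cases $\|\tf-g_1\|_r\lesssim h^s$. Theorems \ref{thm:stab}, \ref{thm:oracle} and \ref{thm:approx} give
\[
\E[\mathbf 1_\Omega W_r(P^{\hD},\tf)]\lesssim\sqrt{h\,(h^{2s+1}+\E Z)}+h^{s+1}\lesssim h^{s+1}\lesssim\rho_n .
\]
On $\Omega^c$ we have $W_r(P^{\hD},f)\le2\sqrt d$. Lemma \ref{lma:tf} and the triangle inequality finish the proof.
\end{proof}

\subsection{Discussion}

The bound of \cite{Fukumizu} is almost optimal only for $\sigma_t\sim\sqrt t$. Theorem \ref{thm:main} shows that the path has no effect on the rate once the time weight is chosen accordingly. For $\sigma_t=t^\kappa$ and $m_t=1-t^{\tilde\kappa}$, our weight is $w(t)\asymp t^{1-\kappa}(1+t^\kappa/h)^A$ near $t=0$. We do not know whether a single network is optimal for the affine path with the uniform weight.

The theorem gives the $W_2$ rate for all $s>0$ when $p\ge2$, and for $s>d/p$ when $1\le p<2$. For $1<p<2$ and $d(1/p-1/2)<s\le d/p$, it gives the $W_r$ rate only for $r\le p$. The remaining Besov indices are not covered.

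\section{Conclusion}

FM with one network and a polynomial time weight is minimax optimal in $W_2$ up to a constant factor, for all the Gaussian paths considered here. The result is statistical. As in \cite{Fukumizu}, the smoothness $s$ is known, time and noise are integrated out in the loss, the loss is minimized globally over a constrained class, and the ODE is solved exactly. Our networks have finite-precision weights and skip connections, and their depth is not restricted separately. Adaptation to $s$ and the distances $W_r$ with $r>2$ are natural next questions.

\appendix
\bigskip\noindent{\LARGE Appendix}

\section{Basic mathematical results}

\subsection{Besov space}\label{app:besov}

Let $\Delta_v^m$ be the $m$-th difference with step $v$, set to zero when one of its points leaves $I^d$. The seminorm is $|f|_{B^s_{p,\infty}}=\sup_{v\ne0}|v|^{-s}\|\Delta_v^{\lfloor s\rfloor+1}f\|_p$. Decreasing $p$ enlarges the space. If $s>d/p$, the space embeds in $C^\gamma$ for $0<\gamma<\min\{1,s-d/p\}$.

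We use Whitney's estimate in the following form (see \cite{DP}). Let $1\le r\le p$ be finite, and let $\{Q\}$ be boxes in $I^d$ with bounded overlap and all sides comparable to $l$. Since $k>s$, every $f\in\cP$ satisfies
\begin{equation}\label{eq:whitney}
\sum_Q\inf_{\deg\phi<k}\|f-\phi\|_{L^r(Q)}^r\lesssim l^{sr}.
\end{equation}

\begin{lma}\label{lma:g1}
For $f\in\cP$ and finite $r\in[1,p]$, there is $g_1:I^d\to[c_0,C_0]$ with $\Lip g_1\lesssim1/h$ and $\|f-g_1\|_r\lesssim h^s$.
\end{lma}
\begin{proof}
For each cube $Q$ of level $J$, let $Q^*$ be its concentric triple intersected with $I^d$. Let $\phi_Q$ be the $L^2(Q^*)$ projection of $f$ onto polynomials of degree less than $k$. By affine invariance, this projection is uniformly bounded on $L^r$ and $L^\infty$. So $\phi_Q$ is a best approximation in $L^r(Q^*)$ up to a constant, and $|\phi_Q|+h|\nabla\phi_Q|\lesssim1$ on $Q^*$. Take a nonnegative, $O(1/h)$-Lipschitz partition of unity $\{\chi_Q\}$ subordinate to $\{Q^*\}$. Clip $\sum_Q\chi_Q\phi_Q$ to $[c_0,C_0]$ and apply \eqref{eq:whitney}.
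\end{proof}

\subsection{Lipschitz condition}

Let $\pi=\pi_{x,t}$ be the distribution on $I^d$ with density $p_t(x|y)/u_t(x)$, and let $Y\sim\pi$. Write $\zeta=(x-(1-t)y)/t$. For $y\in I^d$ we have $|y-\Pi x|\le|y-x|\le t(|\zeta|+\sqrt d)$. We claim that, for each fixed $a>0$,
\begin{equation}\label{eq:mom}
\Cov_\pi(Y)\preceq\min\Bigl\{\frac{t^2}{(1-t)^2},1\Bigr\}I_d,\qquad\E_\pi e^{a|Y-\Pi x|/t}\lesssim1 .
\end{equation}
The coordinates of $Y$ are independent normal variables with standard deviation $t/(1-t)$, conditioned to lie in $[-1,1]$. Conditioning a normal variable on an interval does not increase its variance, which gives the first bound. The second bound is trivial for $t\ge1/2$. For $t<1/2$, let $y^*=\Pi(x/(1-t))$ be the mode, so that $|y^*-\Pi x|\le\sqrt d\,t$. On each side of $y_i^*$, the density of $Y_i$ is $\exp(-(1-t)^2(y_i-y_i^*)^2/(2t^2))$ times a nonincreasing function of $|y_i-y_i^*|$. Hence $|Y_i-y_i^*|$ is stochastically smaller than $2t|N(0,1)|$, and the bound follows.

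For a bounded function $\phi$ of $y$, differentiation under the integral gives
\begin{equation}\label{eq:diff}
\nabla_x\E_\pi\phi=\frac{1-t}{t^2}\Cov_\pi(\phi,Y),\qquad
\partial_t\E_\pi\phi=\frac1t\Cov_\pi\bigl(\phi,|\zeta|^2-\zeta\cdot Y\bigr).
\end{equation}

\begin{lma}\label{lma:den}
Let $g,g'$ be functions on $I^d$ with $|g|,|g'|\lesssim1$.
\begin{itemize}
\item[(i)] $|D^g(x,t)-\Pi x|\lesssim t$ and $\Lip D^g(\cdot,t)\lesssim1$. For $\Lambda\ge1$, the map $D^g$ is $O(\Lambda^2)$-Lipschitz in $t$ on $\{|x|_\infty\le1+\Lambda t\}$.
\item[(ii)] $|D^g-D^{g'}|\lesssim t|K_t(g-g')|$, and $\|K_tg\|_{L^r(u_t)}\lesssim\|g\|_r$ for $1\le r\le2$.
\item[(iii)] Suppose $g\ge c_0/2$. Then $\Lip D^g(\cdot,t)\le2\sup g/\inf g$. If also $|g(y)-g(y')|\le\varepsilon+(|y-y'|/l)^\gamma$ for all $y,y'$, with $0<\gamma\le1$, then $\Lip D^g(\cdot,t)\le1+2t+C\varepsilon+C(t/l)^\gamma$.
\end{itemize}
\end{lma}
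\begin{proof}
(i) We have $K_t^0g=\E_\pi g$ and $tK_t^1g=\E_\pi[g(Y)(Y-\Pi x)]$. By \eqref{eq:mom}, these are $O(1)$ and $O(t)$. By \eqref{eq:diff}, their $x$-derivatives are $O(1/t)$ and $O(1)$. If $|x|_\infty\le1+\Lambda t$, then
\begin{equation}\label{eq:zeta}
|\zeta|\le\sqrt d(\Lambda+1)+|Y-\Pi x|/t,
\end{equation}
so their $t$-derivatives are $O(\Lambda^2/t)$ and $O(\Lambda^2)$. The quotient rule gives the claims.

(ii) The map $(a,v)\mapsto v/\max\{a,c_0/2\}$ is Lipschitz on bounded sets, which gives the first bound. By Jensen's inequality, $\int|K_tg|^ru_t\,dx\lesssim\iint(1+|\zeta|)^rp_t(x|y)|g(y)|^r\,dx\,dy\lesssim\|g\|_r^r$.

(iii) The Jacobian of $D^g$ is $(1-t)t^{-2}$ times the covariance of $Y$ under the distribution $g\pi/\E_\pi g$. For a unit vector $v$, put $\xi=v\cdot(Y-\E_\pi Y)$. The variance in the direction $v$ is at most
\[
\frac{\E_\pi[g\xi^2]}{\E_\pi g}=\E_\pi\xi^2+\frac{\E_\pi[(g-\E_\pi g)\xi^2]}{\E_\pi g}.
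\]
By \eqref{eq:mom}, $(1-t)t^{-2}\E_\pi\xi^2\le\min\{1+2t,2\}$. The left side therefore gives the first claim. Under the additional hypothesis, the last term is $O(t^2\varepsilon+t^2(t/l)^\gamma)$ by \eqref{eq:mom}, which gives the second.
\end{proof}

In particular, for large $L$ we have $D^g\in\cD_L$ whenever $c_0/2\le g\le2C_0$. Since $\cD_L$ grows with $L$, we assume this throughout.

\subsection{Gaussian smoothing of functions with vanishing moments}

\begin{lma}\label{lma:taylor}
Let $2^{-j}\le t\le1$, and let $g$ be a function with $P_jg=0$. Then
\begin{gather}
|K_tg(x)|\lesssim(2^{-j}/t)^k\,\E_\pi\bigl[e^{C|\zeta|}|g(Y)|\bigr],\qquad\|K_tg\|_{[t]}\lesssim(2^{-j}/t)^k\|g\|_2,\label{eq:van}\\
\int\|F_{x,t}-P_jF_{x,t}\|_2^2\,\frac{dx}{u_t(x)}\lesssim(2^{-j}/t)^{2k}\,t^{-d}.\label{eq:HS}
\end{gather}
\end{lma}
\begin{proof}
The $k$-th derivatives of $F_{x,t}$ in $y$ are $O(t^{-k}(1+|\zeta|)^{k+1}p_t(x|y))$. On a cube of level $j$, $\zeta$ varies by at most $2\sqrt d$. Taylor expansion on each cube thus gives $F^*\in V_j^{1+d}$ with
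\[
|F_{x,t}(y)-F^*(y)|\lesssim(2^{-j}/t)^ke^{C|\zeta|}p_t(x|y).
\]
Since $\int F^*g\,dy=0$, the first bound in \eqref{eq:van} follows. The second follows from Jensen's inequality and $\int e^{2C|\zeta|}p_t(x|y)\,dx\lesssim1$. Restricting the integral that defines $u_t(x)$ to the ball $B(y,t)$ shows that $p_t(x|y)/u_t(x)\lesssim t^{-d}e^{|\zeta|}$. Together with $\|F_{x,t}-P_jF_{x,t}\|_2\le\|F_{x,t}-F^*\|_2$, this gives \eqref{eq:HS}.
\end{proof}

\subsection{Wasserstein distance and dual Sobolev norms}\label{app:W}

The next comparison is known \cite{Peyre,Ledoux}. Write $r'=r/(r-1)$.

\begin{lma}\label{lma:dual}
Let $1<r\le2$, and let $g\ge c_0/2$ and $g'$ be densities on $I^d$. If $|\int\psi(g'-g)\,dy|\le B\|\nabla\psi\|_{r'}$ for all $\psi\in C^1(I^d)$, then $W_r(g,g')\lesssim B$.
\end{lma}
\begin{proof}
By the Hahn--Banach theorem there is a field $v$ with $\|v\|_r\le B$ and $\int\psi(g'-g)=\int\nabla\psi\cdot v$. The densities $g_\theta=(1-\theta)g+\theta g'$ solve the continuity equation with velocity $v/g_\theta$. The distance $W_r$ is at most the time integral of the $L^r(g_\theta)$ norm of the velocity \cite[Thm.~8.3.1]{AGS}. This integral is $O(B\int_0^1(1-\theta)^{-1/r'}d\theta)=O(B)$.
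\end{proof}

Let $e_1,e_2,\dots$ be the nonconstant orthonormal Neumann eigenfunctions of $I^d$, which are products of cosines. Their eigenvalues, in increasing order, satisfy $\lambda_m\asymp m^{2/d}$. For $r=2$, the best constant $B$ is $\|g'-g\|_{H^{-1}}=(\sum_m\langle g'-g,e_m\rangle^2/\lambda_m)^{1/2}$.

\begin{proof}[Proof of Proposition \ref{prop:lower} for $d\le2$]
For signs $\epsilon_m$, put $f_\epsilon=2^{-d}+cn^{-1/2}\sum_{m\le n^c}\epsilon_me_m$. If $c>0$ is small and $n$ is large, all $f_\epsilon$ belong to $\cP$. Changing one sign gives $n$-sample laws with Kullback--Leibler divergence $O(c^2)$. Let $\Delta(\epsilon,\epsilon')=n^{-1}\sum_m\mathbf 1[\epsilon_m\ne\epsilon_m']/\lambda_m$. The diameter of this weighted Hamming distance is comparable to $\rho_n^2$. For densities bounded by $C_0$, we have $\|g-g'\|_{H^{-1}}\le\sqrt{C_0}\,W_2(g,g')$ \cite{Loeper}. Hence $W_2(f_\epsilon,f_{\epsilon'})\gtrsim\sqrt\Delta\gtrsim\Delta/\rho_n$. Assouad's lemma bounds the minimax risk for $\Delta$ below by a multiple of $\rho_n^2$. Projecting an estimator onto the family $\{f_\epsilon\}$ gives the claim.
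\end{proof}

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}

Put $a(x,t)=\dist(x,(1-t)I^d)/t$.

\begin{lma}\label{lma:traj}
Let $X_t$ solve \eqref{eq:ODE} with $D\in\cD_L$. Then $a(X_t,t)$ is nondecreasing in $t$, and $|dX_t/dt|\le a(X_t,t)+L$. In particular, $X_0=\lim_{t\to0}X_t$ exists and lies in $I^d$.
\end{lma}
\begin{proof}
For $t_1<t_2$, the ODE gives $X_{t_1}/t_1-X_{t_2}/t_2=\int_{t_1}^{t_2}t^{-2}D(X_t,t)\,dt\in(t_1^{-1}-t_2^{-1})I^d$. Since $a(x,t)=\dist(x/t,(t^{-1}-1)I^d)$, monotonicity follows. The bound on the speed follows from \eqref{eq:adm} and $|x-\Pi x|\le t\,a(x,t)$.
\end{proof}

Let $X_t$ and $\hX_t$ solve \eqref{eq:ODE} for $D^{g_0}$ and for $D$, from the same point $z\sim N_d(0,I_d)$. Put
\[
\delta_t=|\hX_t-X_t|,\qquad b_t=1+a(X_t,t),\qquad T=\sup\{t\in(0,1]\mid\delta_t\ge t/b_t\},
\]
with $T=0$ if the set is empty. For almost every $t$,
\begin{equation}\label{eq:delta}
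-t\,\delta_t'\le|D(\hX_t,t)-D^{g_0}(X_t,t)|-\delta_t .
\end{equation}
By \eqref{eq:adm} and $\Lip\Pi\le1$, the right side is at most $2Lt$. Using also $\delta_1=0$ and continuity, we get
\begin{equation}\label{eq:after}
\delta_T=T/b_T\quad\text{and}\quad\delta_0\le(1+2L)T\qquad\text{on }\{T>0\}.
\end{equation}
Let $M$ denote the Hardy--Littlewood maximal operator, and $\avg_B$ the average over $B$.

\medskip\noindent{\bf (I) The error up to time $T$.}
Let $D^*$ equal $D^{g_0}$ for $t>h$ and $D^{g_1}$ for $t\le h$. Put
\[
e_t=(D-D^*)(\cdot,t),\qquad e_t^*=u_t^{-1/r}M\bigl(|e_t|u_t^{1/r}\bigr).
\]
The maximal inequality gives $\|e_t^*\|_{L^r(u_t)}\lesssim\|e_t\|_{L^r(u_t)}$.

By \eqref{eq:mom}, $|\nabla\log u_t(x)|=|x-(1-t)\E_\pi Y|/t^2\lesssim(1+a(x,t))/t$. For $t>T$ we have $\delta_t<t/b_t$, so $u_t\asymp u_t(X_t)$ on $B(X_t,2\delta_t)$. Since $e_t$ is $2L$-Lipschitz, every $\eta\in(0,1]$ gives
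\begin{align}
|e_t(\hX_t)|&\le2L\eta\delta_t+\avg_{B(\hX_t,\eta\delta_t)}|e_t|\nonumber\\
&\le2L\eta\delta_t+(2/\eta)^d\avg_{B(X_t,2\delta_t)}|e_t|
\le2L\eta\delta_t+C\eta^{-d}e_t^*(X_t).\label{eq:key}
\end{align}
The final bound also holds when $\delta_t=0$, by continuity of $e_t$.

Choose $\eta_0\in(0,1]$ with $\lambda':=\lambda+2L\eta_0<(A-1)/2$, and put $\eta_t=\eta_0\min\{1,t/h\}^{1/(4d)}$. From \eqref{eq:delta} and \eqref{eq:key}, for almost every $t>T$,
\[
-t\,\delta_t'\le\bigl(\Lip D^*(\cdot,t)-1+2L\eta_t\bigr)_+\delta_t+C\eta_t^{-d}e_t^*(X_t)+|D^*-D^{g_0}|(X_t,t).
\]
By \eqref{eq:proxy}, the integral of the coefficient of $\delta_t$ against $dt/t$ over $(0,t_1]$ is at most $C+\lambda'\log(1+t_1/h)$. Gr\"onwall's inequality, run backward from $t=1$, gives $\delta_T\lesssim G$, where
\[
G=\int_0^1(1+t/h)^{\lambda'}\bigl\{\eta_t^{-d}e_t^*(X_t)+|D^*-D^{g_0}|(X_t,t)\bigr\}\frac{dt}t .
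\]
The density of $X_t$ is at most $2C_0u_t$, and $\int u_t\,dx=2^d$. The difference $D^*-D^{g_0}$ vanishes for $t>h$. For $t\le h$, its $L^r(u_t)$ norm is $O(t\|g_0-g_1\|_r)$ by Lemma \ref{lma:den}(ii). Moreover, $\int_0^1(1+t/h)^{2\lambda'-A}\eta_t^{-2d}dt\lesssim h$. The inequalities of Minkowski and Cauchy--Schwarz now yield
\begin{equation}\label{eq:G}
\Gamma:=(\E G^r)^{1/r}\lesssim\sqrt{h\,\cE(D,g_0)}+h\|g_0-g_1\|_r .
\end{equation}

By \eqref{eq:after}, we only know $\delta_0\lesssim b_TG$ on $\{T>0\}$, and $b_T$ is unbounded. The next two steps remove this factor by changing the coupling.

\medskip\noindent{\bf (II) A maximal inequality for trajectories in the Gaussian tail.}
Put $C_3=1+2L+2\sqrt d$, and set $b_t=b_1$ for $t>1$. For $y\in\R^d$, $0<t\le1$ and integers $m\ge1$, we claim that
\begin{equation}\label{eq:tail}
\Prob\bigl(|X_0-y|\le3C_3t,\ b_{2t}\ge m\bigr)\lesssim t^de^{-cm^2}.
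\end{equation}
For $t>1/4$, this follows from $b_{2t}\le b_1=1+|z|$. Let $t\le1/4$. Then
\[
u_{2t}(x)=(1-2t)^{-d}\,\Prob\bigl(x-2tz\in(1-2t)I^d\bigr)\lesssim e^{-a(x,2t)^2/4},
\]
and $|X_{2t}-X_0|\lesssim tb_{2t}$ by Lemma \ref{lma:traj}. On the part of the event where $i\le b_{2t}<i+1$, the point $X_{2t}$ lies in $B(y,Cit)$, at a location where its density is $O(e^{-(i-1)^2/4})$. Summing over $i\ge m$ proves \eqref{eq:tail}.

For $U\ge0$ on $\R^d$, define the random variable
\[
M_mU=\sup\bigl\{\avg_{B(X_0,C_3t)}U\bigm|0<t\le1,\ b_t\ge m\bigr\},\qquad\sup\emptyset=0 .
\]
Fix $\alpha>0$. For each $z$ with $M_mU>\alpha$, select a ball $B(X_0,C_3t)$ with $b_t\ge m$ on which the average exceeds $\alpha$. Vitali's lemma gives countably many disjoint selected balls $B_i=B(y_i,C_3t_i)$ such that each selected ball meets some $B_i$ with $t\le2t_i$. For that $i$ we have $|X_0-y_i|\le3C_3t_i$, and $b_{2t_i}\ge m$ by monotonicity. By \eqref{eq:tail},
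\[
\Prob(M_mU>\alpha)\lesssim e^{-cm^2}\sum_i|B_i|\le e^{-cm^2}\alpha^{-1}\int U .
\]
Also $M_mU\le\|U\|_{L^\infty}$. The Marcinkiewicz interpolation theorem gives
\begin{equation}\label{eq:Mm}
\bigl(\E(M_mU)^{r'}\bigr)^{1/r'}\lesssim e^{-cm^2/r'}\|U\|_{L^{r'}(\R^d)} .
\end{equation}

\medskip\noindent{\bf (III) Concluding the proof.}
Let $V$ be uniform on $I^d$ and independent of $z$. On $\{T=0\}$ put $X'=X_0$. On $\{T>0\}$ put
\[
X'=(1-\delta_T)\hX_0+\delta_TV,\qquad X''=(1-\delta_T)X_0+\delta_TV.
\]
Then $X'$ has a density on $I^d$. In both cases $|X'-\hX_0|\lesssim\delta_T\lesssim G$, so the law of $X'$ is within $O(\Gamma)$ of $P^D$ in $W_r$.

Let $\psi\in C^1(I^d)$ and $U=|\nabla\psi|\mathbf 1_{I^d}$, and fix $z$ with $T>0$. The point $(1-\theta)X_0+\theta V$ is uniform on a cube that contains $X_0$. Hence
\[
\E_V|\psi(X'')-\psi(X_0)|\le2\sqrt d\int_0^{\delta_T}\E_VU((1-\theta)X_0+\theta V)\,d\theta\lesssim\delta_T\,MU(X_0).
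\]
For each $\theta\in[0,1]$, the point $(1-\theta)X''+\theta X'$ is uniform on a cube of side $2\delta_T$. By \eqref{eq:after}, this cube lies in $B(X_0,C_3T)$, and
\[
\E_V|\psi(X')-\psi(X'')|\le\frac{\delta_0}{(2\delta_T)^d}\int_{B(X_0,C_3T)}U
\lesssim\delta_T\,b_T^{d+1}\avg_{B(X_0,C_3T)}U\le\delta_T\sum_{m\ge1}(m+1)^{d+1}M_mU .
\]
The density of $X_0$ is bounded. H\"older's inequality, the maximal inequality and \eqref{eq:Mm} therefore give $|\E\psi(X')-\E\psi(X_0)|\lesssim\Gamma\|\nabla\psi\|_{r'}$. By Lemma \ref{lma:dual}, the law of $X'$ is within $O(\Gamma)$ of $g_0$ in $W_r$. With \eqref{eq:G}, this proves the theorem.\qed

\section{Proof of main theorems}

\subsection{Proof of Lemma \ref{lma:tf}}\label{app:tf}

The space $V_J$ has an orthonormal basis of $O(N)$ functions, each supported on one cube and bounded by $C\sqrt N$. By Bernstein's inequality, all coefficients of $\tf-f$ are $O(\sqrt{(\log n)/n})$ with probability $1-O(1/n)$. In that case $\|\tf-f\|_\infty\lesssim h^s\sqrt{\log n}=o(h^{s/2})$.

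Next, $\|\tf-f\|_2$ is the supremum of $\int\phi\,d(\mu_n-f)$ over the unit ball of $V_J$, and its mean is $O(\sqrt{N/n})$. The functions $\phi$ have variance at most $C_0$ and are bounded by $C\sqrt N$. By Talagrand's inequality \cite{Bousquet}, with probability at least $1-1/n$,
\[
\|\tf-f\|_2\lesssim\E\|\tf-f\|_2+\sqrt{(\log n)/n}+\sqrt N(\log n)/n\lesssim h^s .
\]

Finally, $\E\langle\tf-f,e_m\rangle^2\le C_0\|P_Je_m\|_2^2/n$. The numbers $\|P_Je_m\|_2^2$ are at most $1$, and their sum is at most $\dim V_J\lesssim N$. Hence
\[
\E\|\tf-f\|_{H^{-1}}^2\lesssim\frac1n\sum_{m\le\dim V_J}m^{-2/d}\lesssim\rho_n^2 .
\]
Lemma \ref{lma:dual} completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

\noindent{\bf (I) Small $t$.}
For $D\in\cH_n$, put $\Delta=(D-D^f)/t$ and
\[
\xi_D(y)=\int_0^h\omega\,\{\ell_t(D,y)-\ell_t(D^f,y)\}\,dt=\int_0^h\omega\,\E_z\Bigl[\Delta\cdot\frac{D+D^f-2y}t\Bigr]dt,
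\]
where the functions are evaluated at $((1-t)y+tz,t)$. Since $D^f$ is the posterior mean, $\cE_1(D):=\int\xi_Df\,dy$ equals $\int_0^h\omega\,\E|\Delta|^2dt\asymp\int_0^h\omega\|\Delta\|_{[t]}^2dt$.

By \eqref{eq:adm}, $|\Delta|\le2L$ and $|D+D^f-2y|\lesssim t(1+|z|)$. Also $\omega\le2^A$ on $[0,h]$. Hence $|\xi_D|\lesssim h$, and Cauchy--Schwarz gives $\int\xi_D^2f\,dy\lesssim h\,\cE_1(D)$. By Bernstein's inequality, for all $\alpha>0$,
\[
\Prob\Bigl(\Bigl|\int\xi_D\,d\mu_n-\cE_1(D)\Bigr|>\tfrac12\cE_1(D)+\alpha\Bigr)\le2e^{-cn\alpha/h}.
\]
A union bound and \eqref{eq:card} give $|\int\xi_D\,d\mu_n-\cE_1(D)|\le\frac12\cE_1(D)+Z_1$ for all $D\in\cH_n$, where $Z_1\ge0$ and $\E Z_1\lesssim hN/n$.

\medskip\noindent{\bf (II) Large $t$.}
Let $\nu=\mu_n-\tf$. On $\Omega$, put $\Delta=(D-D^{\tf})/t$. Then
\[
\ell_t(D,y)-\ell_t(D^{\tf},y)=\int\Bigl\{|\Delta|^2+2\Delta\cdot\frac{D^{\tf}-\Pi x}t-2\Delta\cdot\frac{y-\Pi x}t\Bigr\}p_t(x|y)\,dx .
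\]
Its integral against $\tf$ is $\int|\Delta|^2u_tK_t^0\tf\,dx\asymp\|\Delta\|_{[t]}^2$. Let $\cE_2(D)$ be the integral of this quantity against $\omega\,dt$ over $[h,1]$. By \eqref{eq:adm}, the integral of the display against $\nu$ is $O(\|\Delta\|_{[t]}\|K_t\nu\|_{[t]})$. Therefore, for all $D\in\cD_L$,
\[
\Bigl|\int_h^1\omega\int\{\ell_t(D,y)-\ell_t(D^{\tf},y)\}\,d\mu_n\,dt-\cE_2(D)\Bigr|\le\tfrac12\cE_2(D)+Z_2,\qquad Z_2=C\int_h^1\omega\|K_t\nu\|_{[t]}^2dt .
\]
The variable $Z_2$ is defined on the whole sample space. By the definition of $\tf$, we have $\int F_{x,t}\,d\nu=\int(F_{x,t}-P_JF_{x,t})\,d(\mu_n-f)$. The second moment of this average is at most $C_0\|F_{x,t}-P_JF_{x,t}\|_2^2/n$. By \eqref{eq:HS} and $k>A$,
\[
\E Z_2\lesssim\frac1n\int_h^1(t/h)^{A-2k}t^{-d}\,dt\lesssim\frac{hN}n .
\]

\medskip\noindent{\bf (III) Concluding the proof.}
Put $\cE'=\cE_1+\cE_2$. On $\Omega$, after subtracting a term that does not depend on $D$, the loss $\cL_n(D)$ lies between $\frac12\cE'(D)-Z_1-Z_2$ and $\frac32\cE'(D)+Z_1+Z_2$. Hence
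\[
\cE'(\hD)\le3\min_{\cH_n}\cE'+4Z_1+4Z_2+2h^{2s+1}.
\]
By Lemma \ref{lma:den}(ii), $\int_0^h\omega t^{-2}\|D^f-D^{\tf}\|_{[t]}^2dt\lesssim h^{2s+1}$ on $\Omega$. So $\cE'(D)+h^{2s+1}\asymp\cE(D,\tf)+h^{2s+1}$, and we may take $Z=Z_1+Z_2+h^{2s+1}$.\qed

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}

We work on $\Omega$. We may assume $p\le2$, and put $\beta=s+d/2-d/p>0$.

\medskip\noindent{\bf (I) A quantized expansion.}
For a cube $Q$ of level $j$, let the vector $\psi_Q$ list an orthonormal basis of the functions in $V_{j+1}\cap V_j^\perp$ supported on $Q$. We obtain all $\psi_Q$ from one of them by translation and scaling. Put $\theta_Q=\int\tf\psi_Q\,dy$. Then $|\psi_Q|\lesssim2^{jd/2}$ and $|\theta_Q|\lesssim2^{-jd/2}$. With $\alpha=h^{s+d/2}$, we have
\begin{equation}\label{eq:coef}
\sum_{Q\text{ of level }j}(|\theta_Q|/\alpha)^p\lesssim N2^{p\beta(J-j)}.
\end{equation}
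Indeed, by H\"older's inequality and \eqref{eq:whitney}, the $p$-th powers of the coefficients of $f$ at level $j$ sum to $O(2^{-jp\beta})$, and $\alpha^{-p}=N2^{Jp\beta}$. The function $\tf-f$ has $O(N)$ coefficients, all at levels $j<J$, and their squares sum to $O(N\alpha^2)$. It therefore contributes $O(N)$.

Let $\cT$ consist of all cubes of level less than $J$, all cubes with $|\theta_Q|\ge\alpha$, and all their dyadic ancestors. By \eqref{eq:coef}, the number $m_j$ of its cubes at level $j$ satisfies $m_j\lesssim N2^{-c|j-J|}$. In particular, $\cT$ has $O(\log n)$ levels.

The function $g_\cT=P_0\tf+\sum_{Q\in\cT}\theta_Q\cdot\psi_Q$ is the projection of $\tf$ onto piecewise polynomials on the partition obtained by subdividing the cubes of $\cT$. Hence $|g_\cT|\lesssim1$. Also $P_J(\tf-g_\cT)=0$, and \eqref{eq:coef} gives
\[
\|\tf-g_\cT\|_2^2\le\alpha^2\sum_{Q\notin\cT}(|\theta_Q|/\alpha)^p\lesssim N\alpha^2=h^{2s}.
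\]

For $Q\in\cT$ of level $j$, round each component of $\theta_Q$ toward zero to a multiple of $\alpha_j=\alpha2^{-(k+d)|j-J|}$. Write the result as $\alpha_jq_Q$ with an integer vector $q_Q$, and put $q_Q=0$ for $Q\notin\cT$. Let $g$ be $g_\cT$ with these rounded coefficients. The rounding error at level $j$ is orthogonal to $V_j$ and uniformly $O(h^s2^{-(k+d/2)|j-J|})$. So $|g|\lesssim1$.

Apply \eqref{eq:van} or Lemma \ref{lma:den}(ii) to $\tf-g_\cT$ and to each rounding error. Since $\min\{1,2^{-j}/t\}\le2^{|j-J|}\min\{1,h/t\}$, summation gives $\|K_t(\tf-g)\|_{[t]}\lesssim h^s\min\{1,h/t\}^k$. As $2k>A+1$, Lemma \ref{lma:den}(ii) yields $\cE(D^g,\tf)\lesssim h^{2s+1}$.

\medskip\noindent{\bf (II) Localization.}
Let $\Lambda=\lceil(\log n)^{2/3}\rceil$, let $\bar x$ be the projection of $x$ onto $(1+\Lambda t)I^d$, and put $H(x,t)=D^g(\bar x,t)$. Since $\Pi\bar x=\Pi x$, Lemma \ref{lma:den}(i) gives an integer constant $L_1$ with
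\begin{equation}\label{eq:H}
|H(x,t)-\Pi x|\le L_1t,\qquad|H(x,t)-H(x',t')|\le L_1\bigl(|x-x'|+\Lambda^2|t-t'|\bigr).
\end{equation}
The set $\{x\ne\bar x\}$ has $u_t$-measure $O(e^{-\Lambda^2/2})$, which is smaller than every power of $1/n$. Thus
\begin{equation}\label{eq:EH}
\cE(H,\tf)\lesssim h^{2s+1}.
\end{equation}

Let $b=\lceil(A+2)\log_2n\rceil$, and let $R$ be a power of two with $R^d\asymp N^{1/4}$. The \emph{window} at level $j$ is a block of $R\times\dots\times R$ cubes of that level, centered at a cube containing $\Pi x$ and intersected with $I^d$. We claim that deleting all terms of $g$ outside the windows changes $K_tg(\bar x)$, and hence $H(x,t)$, by $o(2^{-b})$, uniformly in $(x,t)$.

Let $g_j$ be the deleted part at level $j$. It is bounded, satisfies $P_jg_j=0$, and vanishes within distance $cR2^{-j}$ of $\Pi x$. If $t\le\sqrt R\,2^{-j}$, then $|K_tg_j(\bar x)|\lesssim e^{-c\sqrt R}$ by \eqref{eq:mom}. Otherwise \eqref{eq:van}, \eqref{eq:zeta} and \eqref{eq:mom} give $|K_tg_j(\bar x)|\lesssim R^{-k/2}e^{C\Lambda}=R^{-k/2}n^{o(1)}$. There are $O(\log n)$ levels, and $R$ is comparable to a fixed positive power of $n$. The claim follows if $k$ is large in terms of $A,s,d$. This fixes $k$.

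\medskip\noindent{\bf (III) Storing the coefficients.}
At each level, group the cubes by the residue of their index vector modulo $R$, and number each group lexicographically. Form one table for each level, each group and each component of $q_Q$. There are $O(R^d\log n)$ tables. A window contains at most one cube of each group, so each table is read at most once.

We bound the total code length, as defined in Lemma \ref{lma:table}. Put $B_j=2^{(d+p\beta+1)|j-J|}$. A gap $i$ between nonzero positions of a table at level $j$, and a nonzero component $q$ of $q_Q$, satisfy
\[
\log_2(2i)\lesssim1+|j-J|+i/B_j,\qquad\log_2(2|q|)\lesssim1+|j-J|+(|\theta_Q|/\alpha)^p/B_j .
\]
The gaps of all tables at level $j$ sum to $O(2^{jd})$. With \eqref{eq:coef}, the code length at level $j$ is $O(m_j(1+|j-J|)+N2^{-|j-J|})$. Its sum over $j$ is $O(N)$. Apply Lemma \ref{lma:table} with $n^\varepsilon\le N^{1/4}$. All tables together are then computed by a Boolean circuit of size $O(N/\log n+N^{1/2}\log n)=O(N/\log N)$.

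\medskip\noindent{\bf (IV) Evaluation on a grid.}
Let $x\in2^{-b}\Z^d$ with $|x|\le n^C$, and let $t\in2^{-2b}\Z\cap(0,1]$. Each component of $K_t\psi_Q(\bar x)$ and of $K_tP_0\tf(\bar x)$ is a ratio. Its numerator and denominator are polynomials of bounded degree, with coefficients of size $n^{O(1)}$, in $O(1)$ integrals of the form
\[
\int_{y_1}^{y_2}y^m\exp\Bigl(-\frac{(\bar x_i-(1-t)y)^2}{2t^2}\Bigr)dy,\qquad m\le k,
\]
where $y_1,y_2\in[-1,1]$ have $O(\log n)$ binary digits. The denominator is at least $ct^de^{-C\Lambda^2}\ge e^{-C\log^2n}$. So it suffices to compute these integrals to $l=O(\log^2n)$ digits. To do so, restrict to $|\bar x_i-(1-t)y|\le lt$, replace the exponential by its Taylor polynomial of degree $O(l^2)$, and integrate exactly. This takes time polynomial in $\log n$. The real constants that define $\psi_Q$, $\alpha_j$ and $P_0\tf$ are $O(\log n)$ in number, and we build them into the circuit to $l$ digits.

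The windows contain $O(R^d\log n)$ cubes. Hence all index calculations and all arithmetic need $N^{1/4}(\log n)^{O(1)}$ gates. With (II) and (III), a circuit of size $O(N/\log N)$ computes $H(x,t)$ with error $o(2^{-b})$. For $t=0$ it outputs $\Pi x$.

\medskip\noindent{\bf (V) Concluding the proof.}
Extend $H$ to $t\in\R$ by projecting $t$ onto $[0,1]$. By \eqref{eq:H}, there is a constant $C_4$, a power of two, such that each component of
\[
(v,v')\mapsto2^bH(2^{-b}v,2^{-2b}v')/C_4
\]
is $1$-Lipschitz for the maximum norm. Apply Lemma \ref{lma:wrap} to these components with $B=3b$, and undo the scaling. Before this network, we project $x$ onto $(1+\Lambda)I^d$, which does not change $H$. We obtain a network $\Phi$ of size $O(N/\log N)$ that is $O(1)$-Lipschitz in $x$ and satisfies $|\Phi-H|\lesssim2^{-b}$ on $\R^d\times[0,1]$.

Clip the $i$-th component of $\Phi$ to $[(\Pi x)_i-L_1t,(\Pi x)_i+L_1t]$. By \eqref{eq:H}, the result is within $O(\min\{2^{-b},t\})$ of $H$. This error contributes $O(h^{-A}2^{-b})=O(n^{-2})$ to $\cE$. Finally, project onto $I^d$. This does not increase the distance to $D^{\tf}\in I^d$ or to $\Pi x$. The resulting network belongs to $\cH_n$ if $L$ and $C_S$ are large, and \eqref{eq:EH} proves the theorem.\qed

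\section{Approximation of functional operations by neural networks}

Circuits consist of NOT gates and two-input AND gates. We use two classical facts \cite[Chs.~4 and 9]{Wegener}. First, a polynomial-time algorithm has circuits of polynomial size. Second, by Lupanov's theorem, every Boolean function of $m$ variables has a circuit of size $O(2^m/m)$. Thus an addressed bit of any fixed string of length $a\ge2$ can be read with $O(a/\log a)$ gates.

\subsection{Table lookup}

The next lemma is a form of Lupanov's principle of local coding.

\begin{lma}\label{lma:table}
Fix $C,\varepsilon>0$. Let $q$ be an integer table with at most $n^C$ entries, each of absolute value at most $n^C$. Let $i_1<\dots<i_m$ be its nonzero positions, put $i_0=0$, and define the code length
\[
\ell=\sum_{a=1}^m\bigl\{\log_2(2(i_a-i_{a-1}))+\log_2(2|q(i_a)|)\bigr\}.
\]
Then $i\mapsto q(i)$ is computed by a circuit of size $O(\ell/\log n+n^\varepsilon)$.
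\end{lma}
\begin{proof}
Write the gaps and the values consecutively in a prefix-free code that uses $O(\log_2(2|v|))$ bits for a nonzero integer $v$. This gives a string of $O(\ell)$ bits. Split the nonzero entries into consecutive groups of $\lceil\log^2n\rceil$, the last possibly shorter. Each group occupies at most $W=O(\log^3n)$ consecutive bits.

For each group, build into the circuit its number of entries, the address of its code, and the last nonzero position before it. Comparing $i$ with all these positions and selecting the relevant group takes $O((1+m/\log^2n)\log n)$ gates. This is within the bound because $m\le\ell$.

To read $W$ consecutive bits, split the string, padded with zeros, into $W$ substrings according to the address modulo $W$. Each has length $a=O(1+\ell/W)$, and one bit is needed from each. Lupanov's theorem gives a cost of $O(a/\log n+n^{\varepsilon/2})$ per substring, as one sees by distinguishing whether $a\ge n^{\varepsilon/2}$. The total is $O(\ell/\log n+n^\varepsilon)$. Computing addresses, reordering the bits and decoding $q(i)$ take $(\log n)^{O(1)}$ further gates.
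\end{proof}

\subsection{From circuits to Lipschitz networks}

A network that extracts binary digits has a very large Lipschitz constant. The next lemma avoids this by combining McShane's extension formula with shifted grids, a device used in \cite{Yarotsky}.

\begin{lma}\label{lma:wrap}
Fix $m$, and let $B\ge1$ be an integer. Let $H:\R^m\to[-2^B,2^B]$ be $1$-Lipschitz for $|\cdot|_\infty$. Suppose that a circuit of size $S$ computes, for each $z\in\Z^m$ with $|z|_\infty\le2^B+5$, an integer $\widehat H(z)$ with $|\widehat H(z)-H(z)|\le1$. Then there is a network $\Phi$ of size $O(S+B^{O(1)})$ that, on $[-2^B,2^B]^m$, is $2$-Lipschitz for $|\cdot|_\infty$ and satisfies $|\Phi-H|\le5/2$.
\end{lma}
\begin{proof}
Define $\Phi(v)=\min_z\{\widehat H(z)+2|v-z|_\infty\}$, with $z$ as in the statement. This function is $2$-Lipschitz. The term of a nearest $z$ is at most $H(v)+5/2$, and every term is at least $H(v)-1+|v-z|_\infty$. So $|\Phi-H|\le5/2$, and every minimizer satisfies $|v-z|_\infty\le7/2$. It remains to compute $\Phi$ exactly.

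Minimum, maximum and clipping have networks of constant size, and multiplication by $2^{\pm i}$ has size $O(i)$. On inputs in $\{0,1\}$, the Boolean gates are $1-a$ and $\mathrm{ReLU}(a+a'-1)$.

For each of the $16^m$ cosets $\mathcal C$ of $16\Z^m$ in $\Z^m$, let $d_{\mathcal C}(v)$ be the distance from $v$ to $\mathcal C$ in the maximum norm. It is a maximum of sawtooth functions of the coordinates. On our domain, each of these is an affinely rescaled $O(B)$-fold iterate of the tent map. So $d_{\mathcal C}$ has a network of size $B^{O(1)}$.

Next let $0\le a<2^{i+1}$ have fractional part at most $7/8$. Clipping $8(a-2^i)+1$ to $[0,1]$ gives the binary digit of $a$ of weight $2^i$. Subtracting this digit times $2^i$ and repeating yields all digits of $\lfloor a\rfloor$. Apply this to the coordinates of $(v-z_0)/16+1/2$, where $z_0\in\mathcal C$ is chosen so that they are positive and $O(2^B)$. If $d_{\mathcal C}(v)\le5$, their fractional parts lie in $[3/16,13/16]$. We then obtain the digits of the nearest point $z_{\mathcal C}(v)\in\mathcal C$, and a copy of the circuit gives $\widehat H(z_{\mathcal C}(v))$.

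Let $\Psi_{\mathcal C}(v)$ be the output of this network, clipped to $[-2^{B+1},2^{B+1}]$. Then
\[
\Phi(v)=\min_{\mathcal C}\bigl\{\Psi_{\mathcal C}(v)+2d_{\mathcal C}(v)+2^{B+3}\,\mathrm{ReLU}(d_{\mathcal C}(v)-4)\bigr\}.
\]
Indeed, a term with $d_{\mathcal C}(v)\le5$ is at least $\Phi(v)$, with equality for the coset of a minimizer. A term with $d_{\mathcal C}(v)>5$ exceeds $2^B+5/2\ge\Phi(v)$. The right side is a network of the required size.
\end{proof}

\end{document}
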